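# A sublinear-query quantum algorithm for optimizing Gaussian Process models with a black-box kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian Process Regression (GPR) is trained by maximizing the log marginal likelihood (LML) of $N$ observations. Kernel matrices are typically dense, with condition number of order $N$. On such matrices, the known quantum algorithms that use only matrix entries make at least of order $N$ kernel evaluations. We show that fewer suffice. For every positive semidefinite kernel with bounded diagonal, noise variance bounded below, and labels of bounded mean square, the LML can be estimated within $\varepsilon N$ using $\tilde O((N/\varepsilon)^{8/9})$ quantum kernel evaluations, where $N^{-1/2}\le\varepsilon\le1$. For fixed $\varepsilon$, this gives global optimization over a fixed number of hyperparameters with $\tilde O(N^{8/9})$ evaluations, under a Lipschitz condition on the covariance. For $\varepsilon$ below a constant we also prove that $\tilde\Omega((N/\varepsilon)^{5/6})$ quantum and $\tilde\Omega(N^{3/2})$ classical evaluations are necessary. Our upper bounds count kernel evaluations, not gates. The optimal quantum exponent, which lies in $[5/6,8/9]$, is left open.

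## 1 Introduction

Gaussian Process Regression is a Bayesian method for learning a function together with its uncertainty [2]. It sees the inputs only through a kernel, so it applies to any objects whose similarity can be evaluated. The number of kernel evaluations is therefore a basic measure of its cost [13, 14]. Exact training uses order $N^2$ evaluations. Inducing-point methods [11, 12] use fewer when the kernel matrix is close to low rank, but they still evaluate the kernel at every data point.

Quantum linear algebra [4, 5] can process a matrix without reading all of it. Its cost is governed by the condition number and by the normalization with which the matrix is encoded. The dependence on sparsity has recently been reduced to a square root [7, 8, 9]. For positive definite matrices, the dependence on the condition number can also be reduced to a square root, but this needs additional input such as a suitable decomposition [10].

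Zhao et al. [3] applied these tools to the LML. Hu, Li, Zhang and Jin [1] developed a quantum gradient descent method whose cost for dense matrices is linear in $N$, and they asked for oracle designs that cover general kernels. Lowe, Kim and Bondesan [6] then showed that the condition number, sparsity and Frobenius norm of a typical kernel matrix all grow linearly in $N$. For such matrices, the standard block-encoding of the entries leads to $\tilde O(N/\varepsilon)$ evaluations for accuracy $\varepsilon N$. The root-sparsity bound [8], which is $\sqrt N$ times the largest row norm, is also of order $N$.

This paper asks whether linear cost is necessary when the kernel is a black box. We prove that it is not, assuming only a bounded kernel diagonal, a noise variance bounded below, and labels of bounded mean square. No assumption is made on sparsity, rank, eigenvalue decay or condition number. We also prove a lower bound far above the $\Omega(\sqrt N)$ that comes from unstructured search. Table 1 summarizes the results.

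**Table 1.** Kernel evaluations needed to estimate the LML within $\varepsilon N$, for a small constant $\varepsilon$, under Assumptions 1 and 2.

| Method | Kernel evaluations |
|---|---|
| Block-encoding of the entries, as in [1, 3, 5] | $\tilde O(N)$ |
| Algorithm 1 (Theorem 5) | $\tilde O(N^{8/9})$ |
| Any quantum algorithm (Theorem 7) | $\tilde\Omega(N^{5/6})$ |
| Any classical algorithm (Theorem 7) | $\tilde\Omega(N^{3/2})$ |

The main difficulty is as follows. Subtracting a rank-$k$ Nyström approximation shrinks the entries, and hence the encoding cost, by a factor $\sqrt k$. But the subtraction costs $k$ evaluations for each data point, which is more than it saves. We overcome this with a second, larger set of inducing points, whose own kernel matrix is never read in full, and a random sample of the data held in superposition. The use of such a sample goes back to Ambainis [17] and Belovs [18].

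Section 2 describes the model. Section 3 presents the algorithm, and Section 4 analyzes it. Section 5 proves the lower bounds, and Section 6 concludes.

## 2 GPR and kernel optimization

### 2.1 Overview of GPR

Let $K$ be the $N\times N$ kernel matrix of the training inputs and let $y\in\mathbb R^N$ be the labels. We rescale so that the smallest admissible noise variance is $1$, and we absorb any further noise into $K$. The covariance of $y$ is then $C=K+I$.

For a set $S\subseteq[N]$ of inducing points, define
$$W=(K_{SS}+I)^{-1}K_{S\cdot},\qquad R=K-K_{\cdot S}W .$$
The column $W_j$ contains the weights of the posterior mean at point $j$, given noisy observations on $S$. The matrix $R$ is the posterior covariance. Writing $K=\Phi\Phi^\top$, we have
$$R=\Phi(I+\Phi_S^\top\Phi_S)^{-1}\Phi^\top,\qquad W=\Phi_S(I+\Phi_S^\top\Phi_S)^{-1}\Phi^\top. \tag{2.1}$$
In particular, $0\preceq R\preceq K$ and $\|W_j\|^2\le K_{jj}$.

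### 2.2 Kernel optimization

Hyperparameters $\theta$ are chosen by maximizing
$$\mathcal L=-\tfrac12y^\top C^{-1}y-\tfrac12\log\det C-\tfrac N2\log2\pi ,$$
whose derivatives are
$$\partial_j\mathcal L=\tfrac12y^\top C^{-1}(\partial_jC)C^{-1}y-\tfrac12\operatorname{tr}(C^{-1}\partial_jC). \tag{2.2}$$

**Assumption 1 (Bounded kernel).** For a fixed constant $B\ge1$, we have $K\succeq0$, $K_{ii}\le B$ and $\|y\|^2\le2BN$.

**Assumption 2 (Oracle).** The labels are known. The entries of $K$ are binary numbers of finite length, accessed through $|i,j\rangle|z\rangle\mapsto|i,j\rangle|z\oplus K_{ij}\rangle$. One use of this oracle is one *query*.

Finite length is no restriction. Rounding the entries to precision $N^{-4}$ and adding $N^{-3}I$ preserves positivity and changes $\mathcal L$ by $o(1)$. Under Assumption 1 we have $-O(N)\le\mathcal L\le0$, so accuracy $\varepsilon N$ means $\varepsilon$ nats per data point.

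The next assumption is needed only for optimization.

**Assumption 3 (Hyperparameters).** The parameter $\theta$ ranges over a fixed cube in $\mathbb R^p$, with $p$ fixed. Assumptions 1 and 2 hold for each $\theta$, and for some $\Lambda\ge1$ and all $j$,
$$-\Lambda C\preceq\partial_jC\preceq\Lambda C .$$

The last condition holds with $\Lambda=1$ for the logarithm of a variance parameter. It holds with $\Lambda=2\nu+d$ for the log length-scale of a Matérn kernel of smoothness $\nu$ on $\mathbb R^d$, because the corresponding derivative of the log spectral density lies in $[-2\nu,d]$.

Hidden constants may depend on $B$, $p$ and the cube. A tilde hides logarithmic factors. We take $N$ large, and algorithms must succeed with probability at least $2/3$.

## 3 Quantum algorithm

We obtain the algorithm from the general adversary bound, which is recalled in Section 3.1. Section 3.2 constructs the ingredients, and Section 3.3 assembles them.

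### 3.1 From factorizations to queries

Let $\mathcal X,\mathcal Y$ be finite sets of inputs, and let $M(K,K')$ be a real function on $\mathcal X\times\mathcal Y$. Primed quantities always belong to $K'$. For an entry $e$, let $\delta_e=\mathbf 1[K_e\ne K'_e]$.

Define $\gamma(M)$ as the infimum of $\max_K\|u(K)\|\cdot\max_{K'}\|v(K')\|$ over all factorizations $M=\langle u(K),v(K')\rangle$. Define $\Gamma(M)$ in the same way, over all factorizations
$$M=\sum_e\delta_e\,\langle u_e(K),v_e(K')\rangle,\qquad u=\bigoplus_eu_e,\quad v=\bigoplus_ev_e .$$

**Theorem 1 (Reichardt [15]; Lee et al. [16]).** *If $\mathcal X$ and $\mathcal Y$ are disjoint, a quantum algorithm distinguishes inputs in $\mathcal X$ from inputs in $\mathcal Y$ with bounded error and $O(\Gamma(1))$ queries. Here $1$ is the constant function on $\mathcal X\times\mathcal Y$, and the bound is independent of the alphabet size.*

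We use three elementary rules.

* **(R1)** Both $\gamma$ and $\Gamma$ are homogeneous and subadditive. Multiplying $M$ by $M_1$ increases either of them by a factor of at most $\gamma(M_1)$. These facts follow from direct sums and tensor products.
* **(R2)** We have $\Gamma(\delta_e)\le1$. The indicator that $K$ and $K'$ agree on a set $J$ of entries has $\gamma\le1$. The indicator that they disagree on $J$ has $\Gamma\le|J|$, as one sees by summing over the first disagreement.
* **(R3)** If $M=\sum_\omega x_\omega(K)\,x'_\omega(K')\,c_\omega(K,K')$, then
$$\Gamma(M)\le\max_K\|x\|\cdot\max_{K'}\|x'\|\cdot\max_\omega\Gamma(c_\omega),$$
and likewise for $\gamma$. To prove this, balance the two sides of a factorization of each $c_\omega$ and take the weighted direct sum.

### 3.2 Inducing points and a coherent sample

Let $\log N\le k\le m\le N/2$. Draw independent sets $S_0$ and $S$, which contain each index independently with probability $k/N$ and $m/N$ respectively. Let $R^0$ be the posterior covariance for $S_0$, and let $R$ and $W$ belong to $S$. The following standard type of estimate (compare [12]) is proved in Appendix A.

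**Lemma 2.** *There is a constant $c$ such that, with probability $1-o(1)$, we have $|S_0|\le2k$, $|S|\le2m$, and for every $i$,*
$$\sum_j(R^0_{ij})^2\le\frac{cN\log N}k,\qquad\sum_{s\in S}(R^0_{is})^2\le\frac{cm\log N}k,\qquad\sum_jR_{ij}^2\le\frac{cN\log N}m. \tag{3.1}$$

The algorithm begins by reading $K_{ij}$ for $i\in S\cup S_0$ and $j\in S_0$, using $O(mk)$ queries. Let $\mathcal K$ be the set of matrices that satisfy Assumptions 1 and 2, satisfy (3.1), and agree with the entries read.

For $K,K'\in\mathcal K$, put
$$z_i=K_{iS_0},\qquad g_i=\mathbf 1[z_i=z_i'],\qquad b_i=1-g_i,\qquad D=K-K' .$$
By (R2), $\gamma(g_i)\le1$ and $\Gamma(b_i)\le2k$. Also $g_s=1$ for all $s\in S$.

The number $K_{ij}-R^0_{ij}$ is determined by $z_i$, $z_j$ and the known block $K_{S_0S_0}$. Hence
$$g_ig_jD_{ij}=g_ig_j\,\delta_{ij}\,(R^0_{ij}-R'^0_{ij}), \tag{3.2}$$
where $\delta_{ij}$ is the disagreement indicator of entry $(i,j)$.

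Now set $q=m/N$ and
$$\Pi=\prod_{i=1}^N(1-qb_i).$$
This is the overlap between two states, each of which holds about $m$ random records $z_i$ in superposition. The next lemma shows that $\Pi$ is cheap to introduce. It also shows that, once $\Pi$ is present, a weighted sum of the $b_i$ costs only $\sqrt{N/m}$.

**Lemma 3.** *Let $w(K),w'(K')\in\mathbb R^N$ have norm at most $1$. On $\mathcal K\times\mathcal K$,*
$$\gamma(\Pi)\le1,\qquad\Gamma(1-\Pi)\le2mk,$$
$$\gamma\big(\Pi\langle b,w\rangle\big),\ \gamma\big(\Pi\langle b,w'\rangle\big)\le q^{-1/2},\qquad\gamma\big(\Pi\langle b,w\rangle\langle b,w'\rangle\big)\le2/q .$$

*Proof.* Let $\bar q=q/(1-q)$. Take orthonormal vectors $|\varnothing\rangle$ and $|z\rangle$, one for each possible record $z$, and define
$$\phi(z)=\sqrt{1-q}\,|\varnothing\rangle+\sqrt q\,|z\rangle,\qquad\psi(z)=(1-q)^{-1/2}|\varnothing\rangle-\phi(z).$$
Then
$$\langle\phi(z_i),\phi(z_i')\rangle=1-qb_i,\qquad\langle\psi(z_i),\phi(z'_i)\rangle=qb_i,\qquad\langle\psi(z_i),\psi(z_i')\rangle=\bar q-qb_i .$$
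Let $\Psi_0=\bigotimes_i\phi(z_i)$, and obtain $\Psi_j$ by replacing the $j$th factor with $\psi(z_j)$. For $i,j\ge1$, multiplying the inner products above gives
$$\langle\Psi_0,\Psi_0'\rangle=\Pi,\qquad\langle\Psi_j,\Psi_0'\rangle=\langle\Psi_0,\Psi_j'\rangle=\bar qb_j\Pi,\qquad\langle\Psi_i,\Psi_j'\rangle=\big(\bar q^2b_ib_j+\bar qg_i\mathbf 1[i=j]\big)\Pi .$$

Taking $K'=K$ shows that $\|\Psi_0\|=1$ and that $\Psi_w=\sum_jw_j\Psi_j$ has norm at most $\sqrt{\bar q}$. Since $\bar q\ge q$, the bounds on $\gamma$ follow from
$$\Pi\langle b,w\rangle=\frac{\langle\Psi_w,\Psi'_0\rangle}{\bar q},\qquad\Pi\langle b,w\rangle\langle b,w'\rangle=\frac{\langle\Psi_w,\Psi'_{w'}\rangle}{\bar q^2}-\frac\Pi{\bar q}\sum_ig_iw_iw_i',$$
together with the mirror image of the first identity. The last sum has $\gamma\le1$ by (R3).

Finally, $1-\Pi=\sum_jqb_j\prod_{i<j}(1-qb_i)$, and each summand has $\Gamma\le2kq$. ∎

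### 3.3 Estimating the marginal likelihood

**Algorithm 1** (estimate $\mathcal L$ within $\varepsilon N$).

1. Set $k=(N/\varepsilon)^{2/9}$ and $m=\frac12(N/\varepsilon)^{2/3}$. Draw $S_0$ and $S$, and abort if $|S_0|>2k$ or $|S|>2m$.
2. Read $K_{ij}$ for $i\in S\cup S_0$ and $j\in S_0$. This determines $\mathcal K$.
3. Start with an interval of length $O(N)$ that contains $\mathcal L$.
4. While the interval is longer than $2\varepsilon N$, let $\tau$ be its midpoint. Use Theorem 1, with majority voting, to distinguish
$$\mathcal X=\{K\in\mathcal K:\mathcal L\ge\tau+\varepsilon N/2\}\quad\text{from}\quad\mathcal Y=\{K\in\mathcal K:\mathcal L\le\tau-\varepsilon N/2\}.$$
Remove from the interval the values belonging to the rejected alternative.
5. Output the midpoint.

Two remarks are in order.

* The matrices $R^0$, $R$ and $W$ of the input are never computed. They appear only in the factorization that defines Step 4.
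* The operations between queries depend only on $y$ and on the outcomes of the earlier steps. We do not bound the number of gates that they require.

## 4 Query and error analysis

The main estimate concerns a bilinear form in the difference of two kernel matrices.

**Proposition 4.** *Let $a(K),a'(K')\in\mathbb R^N$ satisfy $\|a\|,\|a'\|\le\mu$ and $\|Ka\|,\|K'a'\|\le\nu$. On $\mathcal K\times\mathcal K$,*
$$\Gamma\big(\Pi\,a^\top Da'\big)=\tilde O\left(\mu^2\Big(\frac N{\sqrt k}+\frac{kN}{\sqrt m}\Big)+\mu\nu\,k\sqrt N\right).$$

*Proof.* Let $P=\operatorname{diag}(b)$, $G=I-P$ and $\mathcal T(A)=A-GAG$. We first establish the identity
$$\begin{aligned}D={}&GDG+\mathcal T(R-R')\\&+P(W-W')^\top K'_{S\cdot}+K_{\cdot S}(W-W')P\\&+GD_{\cdot S}W'P+PW^\top D_{S\cdot}G\\&+PW^\top D_{SS}W'P .\end{aligned}\tag{4.1}$$

Put $X=D_{\cdot S}W'$, $Y=W^\top D_{S\cdot}$ and $E=W^\top D_{SS}W'$. From $(K_{SS}+I)W=K_{S\cdot}$ and its primed version, we get
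$$X=(W-W')^\top K'_{S\cdot}+E,\qquad Y=K_{\cdot S}(W-W')+E,\qquad D=R-R'+X+Y-E .$$
Moreover,
$$\mathcal T(X)=PX+GXP,\qquad\mathcal T(Y)=YP+PYG,\qquad\mathcal T(E)=PE+EP-PEP .$$
Substitute these into $D=GDG+\mathcal T(D)$, and expand $PX$ and $YP$ using the formulas for $X$ and $Y$. The terms $PE$ and $EP$ cancel, leaving (4.1).

We now multiply each term of (4.1) by $\Pi a^\top$ on the left and $a'$ on the right, and apply (R3). In steps (a)–(c), the factor $\Pi$ is free because $\gamma(\Pi)\le1$.

*(a) The term $GDG$.* Use (3.2), with $c_{ij}=g_ig_j\delta_{ij}$, so that $\Gamma(c_{ij})\le1$. For the part containing $R^0$, take $x_{ij}=a_iR^0_{ij}$ and $x'_{ij}=a'_j$. By (3.1),
$$\|x\|=\tilde O\big(\mu\sqrt{N/k}\big),\qquad\|x'\|\le\mu\sqrt N .$$
The part containing $R'^0$ is symmetric. The cost is $\tilde O(\mu^2N/\sqrt k)$.

*(b) The term $\mathcal T(R-R')$.* Use the same vectors with $R$ in place of $R^0$. Now $c_{ij}=1-g_ig_j$, which has $\Gamma\le4k$. The cost is $\tilde O(\mu^2kN/\sqrt m)$.

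*(c) The second line.* Let $f'=(K'a')_S$, so that $\|f'\|\le\nu$. The first term on this line gives
$$\sum_{i,s}b_i\,(a_iW_{si})\,f'_s-\sum_ib_i\,a_i\,\langle W_i',f'\rangle .$$
Since $\|W_i\|,\|W'_i\|\le\sqrt B$, each sum costs at most $2k\mu\nu\sqrt{BN}$. The other term is symmetric.

For the remaining terms, define vectors $w_s=(W_{sj}a_j)_j$ and $w_s'=(W'_{sj}a'_j)_j$ for $s\in S$. They satisfy
$$\sum_s\|w_s\|^2=\sum_ja_j^2\|W_j\|^2\le B\mu^2, \tag{4.2}$$
and likewise for $w'$. A hat denotes normalization, with $\hat0=0$.

*(d) The third line.* By (3.2) and $g_s=1$, its first term gives
$$\sum_{i}\sum_{s\in S}a_i\,(R^0_{is}-R'^0_{is})\,\|w_s'\|\,c_{is},\qquad c_{is}=g_i\,\delta_{is}\,\Pi\langle b,\hat w'_s\rangle .$$
By Lemma 3, $\Gamma(c_{is})\le\sqrt{N/m}$. We use (3.1) and (4.2) for each of the two parts.

* For $R^0$, take $x_{is}=a_iR^0_{is}$ and $x'_{is}=\|w'_s\|$. The norms are $\tilde O(\mu\sqrt{m/k})$ and $O(\mu\sqrt N)$.
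* For $R'^0$, take $x_{is}=a_i$ and $x'_{is}=R'^0_{is}\|w_s'\|$. The norms are $O(\mu\sqrt m)$ and $\tilde O(\mu\sqrt{N/k})$.

Each part costs $\tilde O(\mu^2N/\sqrt k)$. The other term on this line is symmetric.

*(e) The last line.* It gives
$$\sum_{s,t\in S}\|w_s\|\,(R^0_{st}-R'^0_{st})\,\|w_t'\|\,c_{st},\qquad c_{st}=\delta_{st}\,\Pi\langle b,\hat w_s\rangle\langle b,\hat w_t'\rangle .$$
By Lemma 3, $\Gamma(c_{st})\le2N/m$. For $R^0$, take $x_{st}=\|w_s\|R^0_{st}$ and $x'_{st}=\|w'_t\|$. The norms are $\tilde O(\mu\sqrt{m/k})$ and $O(\mu\sqrt m)$. The other part is symmetric, and the cost is again $\tilde O(\mu^2N/\sqrt k)$.

Adding (a)–(e) completes the proof. ∎

**Theorem 5 (single evaluation).** *Under Assumptions 1 and 2, for $N^{-1/2}\le\varepsilon\le1$, Algorithm 1 estimates $\mathcal L$ within $\varepsilon N$ using $\tilde O((N/\varepsilon)^{8/9})$ queries.*

*Proof.* The range of $\varepsilon$ ensures $m\le N/2$. By Lemma 2, with probability $1-o(1)$ the algorithm does not abort and the input lies in $\mathcal K$.

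Let $\alpha=C^{-1}y$. The resolvent identity gives
$$y^\top C^{-1}y-y^\top C'^{-1}y=-\alpha^\top D\alpha',$$
$$\log\det C-\log\det C'=\sum_{j=1}^N\int_0^\infty e_j^\top(C+\lambda I)^{-1}D\,(C'+\lambda I)^{-1}e_j\,d\lambda .$$
Proposition 4 applies to the first expression with $\mu=\nu=\|y\|$. It applies to each integrand of the second with
$$\mu=\frac1{1+\lambda},\qquad\nu=\min\Big\{1,\frac{BN}{1+\lambda}\Big\}.$$
Here $\int\mu^2\,d\lambda=1$ and $\int\mu\nu\,d\lambda=O(\log N)$. Since $\Gamma$ is a norm on the finite-dimensional space of functions vanishing at $K=K'$, the triangle inequality extends to the integral. Using $\sqrt N\le N/\sqrt m$, we obtain
$$\Gamma\big(\Pi(\mathcal L-\mathcal L')\big)=\tilde O\left(N\Big(\frac N{\sqrt k}+\frac{kN}{\sqrt m}\Big)\right).$$

On the set $\mathcal X\times\mathcal Y$ of Step 4,
$$\frac1{\mathcal L-\mathcal L'}=\int_0^\infty e^{-\lambda(\mathcal L-\tau)}\,e^{-\lambda(\tau-\mathcal L')}\,d\lambda ,$$
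so this function has $\gamma\le1/(\varepsilon N)$. Write
$$1=(1-\Pi)+\Pi(\mathcal L-\mathcal L')\cdot\frac1{\mathcal L-\mathcal L'} .$$
By Lemma 3 and (R1),
$$\Gamma(1)=\tilde O\left(mk+\frac N{\varepsilon\sqrt k}+\frac{kN}{\varepsilon\sqrt m}\right).$$
With the parameters of Step 1, all three terms are of order $(N/\varepsilon)^{8/9}$.

Each round replaces the interval length $\ell$ by $\ell/2+\varepsilon N/2$, so there are $O(\log(2/\varepsilon))$ rounds. If the input lies in neither $\mathcal X$ nor $\mathcal Y$, either answer keeps $\mathcal L$ in the interval. Majority voting makes all other rounds correct with probability at least $0.9$, at logarithmic cost. ∎

**Theorem 6 (optimization).** *Suppose Assumption 3 holds.*

1. *For $N^{-1/2}\le\varepsilon\le1$, a point $\hat\theta$ with $\mathcal L(\hat\theta)\ge\max_\theta\mathcal L(\theta)-3\varepsilon N$ can be found with $\tilde O\big((\Lambda/\varepsilon)^p(N/\varepsilon)^{8/9}\big)$ queries.*
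2. *If also $-\Lambda^2C\preceq\partial_j^2C\preceq\Lambda^2C$ and $N^{-1/4}\le\varepsilon\le1$, then $\partial_j\mathcal L$ can be estimated within $O(\Lambda\varepsilon N)$ with $\tilde O((N/\varepsilon^2)^{8/9})$ queries.*

*Proof.* By (2.2), $|\partial_j\mathcal L|\le\frac\Lambda2(y^\top C^{-1}y+N)=O(\Lambda N)$. Hence a grid of $O((\Lambda/\varepsilon)^p)$ points contains a point whose value is within $\varepsilon N$ of the maximum. Apply Theorem 5 at every grid point, take medians of logarithmically many runs, and return the best point.

For the second claim, differentiating (2.2) gives $|\partial_j^2\mathcal L|=O(\Lambda^2N)$. Use a one-sided difference with step $\Theta(\varepsilon/\Lambda)$, and estimate both values within $\varepsilon^2N$. ∎

**Remark.** If $|y_i|\le B$, the labels can also be placed behind an oracle. The first identity in the proof of Theorem 5 then gains the term $(\alpha+\alpha')^\top(y-y')$, which has $\Gamma=O(N)$ by (R3). The bound of Theorem 5 therefore covers label queries as well.

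## 5 Lower bounds

**Theorem 7.** *There is a constant $\varepsilon_0>0$ such that the following hold under Assumptions 1 and 2, with $B=1$, $N$ even, entries of precision $N^{-4}$ or finer, and $N^{-1/2}\le\varepsilon\le\varepsilon_0$.*

1. *Estimating $\mathcal L$ within $\varepsilon N$ requires $\Omega((N/\varepsilon)^{5/6}/\log^2N)$ quantum queries.*
2. *Consider families $C(\theta)=\theta C$, $\theta\in[0.9,1.1]$, that satisfy Assumption 3, and allow queries to $\partial_\theta C$ as well. Estimating $\partial_\theta\mathcal L(1)$ within $\varepsilon N$ requires the same number of queries. Maximizing $\mathcal L$ within $\varepsilon_0N$ requires $\Omega(N^{5/6}/\log^2N)$ queries.*
3. *At accuracy $\varepsilon_0N$, each of these tasks requires $\Omega(N^{3/2}/\log N)$ classical randomized queries.*

We reduce the problem to a single row of $K$, as in the classical bounds of [14]. This needs two lemmas.

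For a quantum algorithm and a set $J$ of entries, let $w_J(K)$ be the probability that the index register lies in $J$, summed over all queries. The first lemma is a form of the Las Vegas adversary bound of Belovs and Yolcu [19].

**Lemma 8.** *Suppose that the inputs in $\mathcal X\cup\mathcal Y$ agree outside $J$, and that an algorithm distinguishes $\mathcal X$ from $\mathcal Y$ with error at most $1/16$. If $w_J\le w_0$ on $\mathcal X$ and $w_J\le w_1$ on $\mathcal Y$, then some algorithm distinguishes them with error at most $0.01$ using $O(\sqrt{w_0w_1})$ queries.*

*Proof.* Defer all measurements. Let $\psi_l$ be the state before query $l$, let $O$ be the oracle, and let $P_e$ project onto the index $e$. Let $\rho$ be the real part of the overlap of the final states on $K$ and $K'$. Telescoping gives
$$1-\rho=\sum_{e\in J}\delta_e\sum_l\operatorname{Re}\big(\langle P_e\psi_l,P_e\psi_l'\rangle-\langle OP_e\psi_l,O'P_e\psi_l'\rangle\big).$$
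Hence $\Gamma(1-\rho)\le2\sqrt{w_0w_1}$. Splitting the final states according to the output gives $\gamma(\rho)\le\frac14+\frac14$. Since $1=(1-\rho)\sum_{l\ge0}\rho^l$, we get $\Gamma(1)\le4\sqrt{w_0w_1}$, and Theorem 1 applies. ∎

The second lemma shows that a small shift of a Gaussian vector is hard to detect, even if its full covariance matrix is singular.

**Lemma 9.** *Let $\zeta$ be a centered Gaussian vector with at most $N$ coordinates. Suppose that any $2T$ or fewer of its coordinates have covariance at least $\beta^2I$. Let $\|v\|_\infty\le\eta$. Let $F(\lambda)$ be the mean acceptance probability of a $T$-query quantum algorithm on $\zeta+\lambda v$, where each coordinate is rounded to a finite alphabet. Then*
$$|F(1)-F(0)|=O\big(T\eta\beta^{-1}\sqrt{\log N}\big).$$

*Proof.* By the polynomial method [20], the acceptance probability $f(z)\in[0,1]$ is a sum of functions of at most $2T$ coordinates each. Möbius inversion gives
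$$f=\sum_{|J|\le2T}f_J,\qquad f_J(z_J)=\sum_{I\subseteq J}(-1)^{|J\setminus I|}f(z_I,0).$$
Thus $\sum_J\|f_J\|_\infty\le(3N)^{2T}$.

Let $\Sigma_J$ be the covariance of $\zeta_J$. The density of $\zeta_J+\lambda v_J$ is entire in $\lambda$, with $L^1$ norm $\exp\big(\frac12(\operatorname{Im}\lambda)^2v_J^\top\Sigma_J^{-1}v_J\big)$. Hence $F$ is entire, and
$$|F(\lambda)|\le\exp\big(2T\log(3N)+T\eta^2\beta^{-2}(\operatorname{Im}\lambda)^2\big).$$

Put $H=\beta\sqrt{\log(3N)}/\eta$. Then $|F|\le(3N)^{3T}$ on the strip $|\operatorname{Im}\lambda|\le H$, while $|F|\le1$ on the real line. By Hadamard's three-lines theorem, $|F|\le e$ whenever $|\operatorname{Im}\lambda|\le H/(3T\log(3N))$. Cauchy's estimate now gives $|F'|\le3eT\log(3N)/H$ on the real line. ∎

*Proof of Theorem 7.* Let $N=2n$. For an integer $1\le t\le\sqrt N$, we first show that estimating $Q=y^\top C^{-1}y$ within $N/(100t)$ requires $\Omega((nt)^{5/6}/\log^2N)$ queries.

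**The instance.** Set
$$r=\Big\lfloor\frac{(nt)^{1/3}}{\log N}\Big\rfloor,\qquad\eta=\frac1{4\sqrt{nt}} .$$
Note that $tr=o(n)$. Draw $x_1,\dots,x_N$ independently from $\mathcal N(0,I_r/r)$, and then subtract from each of the first $n$ vectors their average. Let $X$ have rows $x_j$, and let $u$ be the indicator of $\{1,\dots,n\}$. Then $X^\top u=0$.

Let $\xi$ be the indicator of a set of at most $t$ *marked* indices among the last $n$. Define
$$K=\tfrac18XX^\top+V+\eta(u\xi^\top+\xi u^\top),\qquad y=\sqrt3\,u .$$
Here $V$ is diagonal, with $V_{jj}=\frac12$ for $j\le n$ and $V_{jj}=\frac58-\frac18\|x_j\|^2$ for $j>n$. The last $n$ diagonal entries of $K$ thus equal $\frac58$ and carry no information.

Call $x_j$ *regular* if $\frac12\le\|x_j\|^2\le\frac32$. If all vectors are regular, then $\frac7{16}I\preceq V\preceq\frac9{16}I$. The last summand of $K$ has norm at most $\frac14$. So $K\succeq\frac3{16}I$ and $K_{jj}\le\frac{11}{16}$. Rounding the entries therefore gives a valid input, and changes $Q$ by $o(1)$.

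Let $C_0=I+V+\frac18XX^\top$. Since $C_0u=\frac32u$ and $\xi\perp u$, a Schur complement in the direction $u$ gives
$$Q=\frac N{1-s/(24t)},\qquad s=\xi^\top C_0^{-1}\xi . \tag{5.1}$$
By the Woodbury identity,
$$s=\sum_{j\text{ marked}}\frac1{1+V_{jj}}-\omega^\top\big(8I+X^\top(I+V)^{-1}X\big)^{-1}\omega,\qquad\omega=\sum_{j\text{ marked}}\frac{x_j}{1+V_{jj}} . \tag{5.2}$$

**Isolating a row.** Suppose that a $T$-query algorithm estimates $Q$ as above. After a constant number of repetitions, we may assume that its error probability is at most $1/16$.

Among the last $n$ indices, choose a uniformly random set $Z$ of size $t-1$ and a uniformly random $i\notin Z$. Let $K^0$ have marked set $Z$, and let $K^1$ have marked set $Z\cup\{i\}$. Let $w_i$ be the query weight on row and column $i$. Since $\sum_jw_j\le2T$ on every input,
$$\mathbb E\,w_i(K^0)\le4T/n,\qquad\mathbb E\,w_i(K^1)\le2T/t . \tag{5.3}$$

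Call $(i,Z,(x_j)_{j\ne i})$ the *context*. For a small constant $c>0$, it has the following properties with probability at least $0.9$:

* (i) Every $x_j$ with $j\neq i$ is regular.
* (ii) $\sum_{j\le n}x_jx_j^\top\succeq\frac n{2r}I$.
* (iii) Any $d_0=\lfloor cr/\log N\rfloor$ or fewer of the $x_j$ with $j\ne i$ have Gram matrix at least $\frac14I$.
* (iv) $\big\|\sum_{j\in Z}x_j/(1+V_{jj})\big\|^2\le100t$.

For (i)–(iii) we use the following bound [22]. For $\ell_1\ge\ell_2$, the singular values of an $\ell_1\times\ell_2$ standard Gaussian matrix lie within $\sqrt{\ell_2}+\lambda$ of $\sqrt{\ell_1}$, except with probability $2e^{-\lambda^2/2}$. For (iii), take $\lambda=\sqrt r/8$ and a union bound over $N^{d_0}$ subsets. Centering perturbs the relevant matrices by $o(1)$ relative to their singular values. For (iv), condition on the norms of the $x_j$, $j\in Z$. When these vectors are regular, the summands are independent, symmetric and of norm at most $1$, so Markov's inequality applies.

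By Markov's inequality again, some context satisfies (i)–(iv) and also satisfies (5.3) conditionally, up to a factor $4$. Fix such a context. Only $h=x_i$ remains random.

For $a\in\{0,1\}$, let $U_a$ be the set of regular $h$ for which $w_i(K^a(h))$ is at most $400$ times its bound in (5.3). Each $U_a$ has probability at least $0.98$. Put
$$\mathcal X=\{K^0(h):h\in U_0\},\qquad\mathcal Y=\{K^1(h):h\in U_1\}.$$
These matrices differ only in the off-diagonal entries of row and column $i$.

By (ii) and (iv), the last term of $s$ in (5.2) is $O(tr/n)=o(1)$, uniformly over regular $h$. Marking $i$ adds at least $16/25$ to the first term. By (5.1), every value of $Q$ on $\mathcal Y$ therefore exceeds every value on $\mathcal X$ by at least $N/(40t)$. So the algorithm distinguishes $\mathcal X$ from $\mathcal Y$. By Lemma 8, another algorithm does so with error at most $0.01$ and
$$T'=O\big(T/\sqrt{nt}\big)$$
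queries. Its mean acceptance probabilities on $K^0(h)$ and $K^1(h)$ differ by at least $0.9$.

**The cost of one row.** The unknown entries of $K^a(h)$ are
$$\tfrac18\langle h,x_j\rangle+a\eta u_j,\qquad j\ne i .$$
By (iii), any $d_0$ or fewer of them have covariance at least $I/(256r)$. Either $2T'>d_0$, or Lemma 9 gives $T'\eta\sqrt{r\log N}=\Omega(1)$. In both cases $T'=\Omega((nt)^{1/3}/\log^2N)$. Hence
$$T=\Omega\big((nt)^{5/6}/\log^2N\big).$$

**Parts 1 and 2.** Estimating $\mathcal L$ with labels $y$ and with labels $0$ gives $Q$ within $4\varepsilon N$. Taking $t=\lfloor1/(400\varepsilon)\rfloor$ proves part 1.

For $\theta\in[0.9,1.1]$, the matrix $\theta C-I$ satisfies Assumption 1 with $B=1$. A query to it or to its derivative costs $O(1)$ queries to $K$. Up to a term independent of $\theta$,
$$\mathcal L(\theta)=-\frac Q{2\theta}-\frac N2\log\theta .$$
Thus $\partial_\theta\mathcal L(1)=(Q-N)/2$, which proves the bound for the derivative.

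The maximizer is $\theta_*=Q/N$, which lies in $[0.99,1.04]$ by (5.1) and (5.2). With $x=\log(\theta/\theta_*)$,
$$\mathcal L(\theta_*)-\mathcal L(\theta)=\tfrac N2(e^{-x}-1+x)\ge Nx^2/5 .$$
A maximizer within $\varepsilon_0N$ therefore determines $Q$ within $O(\sqrt{\varepsilon_0})N$. For small $\varepsilon_0$, the case $t=1$ applies.

**Part 3.** Use the same instance with $t=1$ and $r=\lfloor\sqrt N\rfloor$. Fix a context as before, with $w_i$ now the expected number of classical queries to row and column $i$. Suppose $T\le c'nd_0$ for a sufficiently small constant $c'$. Stop the algorithm and answer "marked" if it asks for more than $d_0$ entries of that row. The stopped algorithm answers "unmarked" with probability at least $0.9$ on $K^0(h)$ and at most $0.1$ on $K^1(h)$.

Now reveal the queried entries without rounding. Given the earlier answers, each new answer is Gaussian, with the same variance under both laws. Along a run that queries a set $J$, the squared standardized mean shifts sum to $\eta^2u_J^\top\Sigma_J^{-1}u_J$. By the chain rule, the relative entropy between the two transcripts is at most $128rd_0\eta^2=O(1/\log N)$. This contradicts Pinsker's inequality. Hence $T=\Omega(nd_0)=\Omega(N^{3/2}/\log N)$. ∎

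## 6 Conclusion

Density and poor conditioning do not force a quantum algorithm to make linearly many kernel evaluations. For every bounded kernel, with noise variance bounded below and labels of bounded mean square, $\tilde O(N^{8/9})$ evaluations determine the LML to any fixed accuracy per data point. Under Assumption 3 with fixed $\Lambda$, the same number suffices to optimize the model globally. On the other hand, $\tilde\Omega(N^{5/6})$ evaluations are necessary, even for one hyperparameter and with a derivative oracle. No oracle design based only on kernel entries can therefore give an exponential speedup for all kernels.

Two limitations remain. We have not closed the gap between the exponents $5/6$ and $8/9$. Also, our algorithm saves kernel evaluations but has no bound on its other operations, and we do not know whether sublinear total time is possible.

## Appendix A Proof of Lemma 2

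The bounds on $|S_0|$ and $|S|$ are Chernoff bounds.

Write $K=\Phi\Phi^\top$ with $\Phi\in\mathbb R^{N\times N}$, whose rows $\varphi_i$ satisfy $\|\varphi_i\|^2\le B$. Let $q=m/N$, $\tau=30B\log N$ and $A=q\Phi^\top\Phi+\tau I$. The matrices
$$Y_i=(\mathbf 1[i\in S]-q)\,A^{-1/2}\varphi_i\varphi_i^\top A^{-1/2}$$
are independent and centered. Both $\|Y_i\|$ and $\|\sum_i\mathbb EY_i^2\|$ are at most $B/\tau$. The matrix Bernstein inequality [21] gives
$$\Pr\Big[\Big\|\sum_iY_i\Big\|\ge\tfrac12\Big]\le2N\exp\Big(-\frac{1/8}{B/\tau+B/(6\tau)}\Big)=o(1).$$

Outside this event, $\Phi_S^\top\Phi_S\succeq q\Phi^\top\Phi-A/2$, and hence
$$q\Phi^\top\Phi\preceq2\Phi_S^\top\Phi_S+\tau I\preceq\tau(I+\Phi_S^\top\Phi_S).$$
By (2.1), $\|R\|\le\tau/q$. Therefore
$$\sum_jR_{ij}^2\le\|R\|\,R_{ii}\le B\tau N/m .$$
The same argument for $S_0$ gives $\sum_j(R^0_{ij})^2\le B\tau N/k$.

Finally, condition on such an $S_0$. The sum $\sum_{s\in S}(R^0_{is})^2$ has independent terms in $[0,B^2]$ and mean at most $B\tau m/k$. Since $m\ge k$, a Chernoff bound and a union bound over $i$ show that it is $O(m\log N/k)$ for every $i$, with probability $1-o(1)$. ∎
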